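# How many communication rounds does replicating examples save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed file systems keep several copies of each block of examples, while most theory of communication-efficient learning assumes a single copy. We determine how many rounds the copies can save. The *strength* of a placement is the largest $t$ such that any $t$ blocks share a node. For regularized least squares we show that, in the worst case, $T$ rounds are worth exactly $tT$ steps of Chebyshev iteration. Parameter mixing with signed weights attains this. No protocol with messages of nearly linear length does better, whatever the nodes compute, as the dimension grows with $T$, the condition number $\kappa$ and the placement fixed.

For objectives with a Lipschitz Hessian, local quadratic approximations need $O((1+\sqrt\kappa/t)\log(1/\epsilon))$ rounds, plus a term independent of $\epsilon$. General smooth convex objectives admit no such bound. If each node holds at most half of the blocks, relative error $1/\kappa$ requires $\Omega(\sqrt\kappa/\log\kappa)$ rounds in high dimension, however large $t$ is. We also find the exact limiting optimal error of every placement for ridge regression with Gaussian features and independent random labels.

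## 1 Introduction

Large training sets are stored on clusters, where an exchange of messages can cost much more than a pass over local data. The time needed to train a linear model then depends mainly on the number of communication rounds.

We study the minimization of
$$f(w)=\frac\lambda2\|w\|^2+\sum_{k=1}^K F_k(w),\qquad w\in\mathbb R^m, \tag{1}$$
where: (a) $F_k$ is the convex loss of the $k$-th block of examples; (b) each of $P$ nodes stores some of the blocks; (c) a block may be stored on many nodes; and (d) $m$ is large, so that nodes can exchange vectors but not Hessians.

Mahajan et al. (2013) proposed the method FADL to trade computation for rounds. Each node minimizes a local approximation of $f$ having the correct gradient, and the resulting directions are mixed with convex weights. They noted that the method allows examples to be shared by several nodes, and suggested that sharing should reduce the number of iterations. Arjevani and Shamir (2015) later showed that, without sharing, local computation cannot beat $\sqrt\kappa\log(1/\epsilon)$ rounds in the worst case. Their bound covers methods whose iterates obey a span condition. This leaves: **Q1.** *How many rounds does a given placement of copies save, and what method achieves the saving?*

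Redundancy has been used in several related ways. Tandon et al. (2017) use it to tolerate slow nodes, and Li et al. (2018) to shorten messages. Demmel et al. (2008) merge Krylov steps by copying the neighborhood of a subdomain, which relies on locality in the matrix. Closest to Q1, Lee et al. (2017) give each node extra sampled examples to run variance-reduced methods, and prove a lower bound for a restricted class of algorithms. None of these results determines the value of a given placement.

Shared data also allow coded messages, such as an exclusive-or that only some nodes can decode. Span conditions say nothing about such protocols, and the usual independence arguments fail when inputs overlap. So we also ask: **Q2.** *Can the answer be proved against arbitrary protocols?* Finally, Mahajan et al. considered both quadratic and nonlinear approximations, which suggests: **Q3.** *Does the saving depend on the objective being locally quadratic?*

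In summary, we make four contributions.

1. For least squares we find the exact high-dimensional minimax error of every placement after every fixed number of rounds, among all protocols with messages of nearly linear length (Theorem 2). About $\sqrt\kappa\log(4/\epsilon)/(4t)$ rounds are necessary and sufficient. The lower bound also holds for the logistic and squared hinge losses.
2. We obtain a saving of the same order for objectives with a Lipschitz Hessian, up to an additive term (Theorem 3).
3. We show that this saving cannot extend to all convex objectives with a Lipschitz gradient (Theorem 4).
4. For ridge regression with Gaussian features and independent labels, we give an exact formula for the limiting optimal error (Theorem 6).

Section 2 gives the model and the mixing rule, Section 3 the worst-case theory, and Section 4 the theory for random data. Section 5 discusses limitations. Proofs are in Appendix B.

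## 2 Basic mixing method

Node $p$ holds the blocks in $S_p\subset\{1,\dots,K\}$. Every block is held somewhere, and no node holds all of them. The *strength* is the largest $t$ such that every set of $t$ blocks lies in some $S_p$. Thus $1\le t<K$, and a partition has $t=1$. The placement is fixed before the data are chosen.

In each round of a *protocol*, all nodes simultaneously broadcast $B$ bits each. A message is any function of the sender's blocks, the messages of earlier rounds and shared randomness. A master that holds no data computes the output $\hat w$ from the messages. The *relative error* is
$$\operatorname{err}(\hat w)=\frac{f(\hat w)-f^\star}{f(0)-f^\star},\qquad f^\star=f(w^\star)=\min f.$$
Some limit on $B$ is needed, since about $m^2$ numbers per node suffice for least squares; see Ghadiri et al. (2024) for that regime. We use the following assumptions.

**A1.** The $F_k$ are convex and differentiable, $\lambda>0$, and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/\lambda$.

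**A2.** The $F_k$ are twice differentiable, and $\nabla^2f$ is $M$-Lipschitz in operator norm.

Consider $t$ steps of an iteration
$$z_j=A_j(z_{j-1})+\sum_{k=1}^K A_{j,k}(z_{j-1}), \tag{2}$$
in which all maps are affine. The point $z_0$ and the maps $A_j$ are public, while $A_{j,k}$ is known to the holders of block $k$. Let $z^J$ be the final iterate when the sum is restricted to $k\in J$.

**Lemma 1.** *We have*
$$z_t=\sum_{|J|\le t}(-1)^{t-|J|}\binom{K-|J|-1}{t-|J|}\,z^J. \tag{3}$$

Assign each $J$ to one node that holds it. Each node performs its local runs and sends its part of (3). Thus $t$ steps take one round, with one vector of the size of $z$ per node. For three blocks stored in pairs,
$$z_2=z^{12}+z^{13}+z^{23}-z^1-z^2-z^3+z^\emptyset.$$
This is parameter mixing with some negative weights. The underlying idea, giving each monomial to a party that sees its variables, is classical (Håstad and Goldmann, 1991; Barkol et al., 2010).

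## 3 Distributed training

### 3.1 Our approach

For least squares, a gradient step with momentum has the form (2). We therefore apply Lemma 1 to Chebyshev iteration, with two consecutive iterates as the state.

For other losses we apply the lemma to a quadratic approximation of $f$. As in FADL, the local models use the global gradient and the Hessians of local blocks. We place this step inside the accelerated scheme of Monteiro and Svaiter (2013). When the approximation is poor we damp the momentum, following Carmon et al. (2022).

Let $C_j$ be the Chebyshev polynomial of degree $j$. Put
$$\tau=\min\{t,\lfloor\sqrt\kappa\rfloor\},\qquad \mu=\frac L{\tau^2},\qquad \theta=\frac12\sqrt{\frac\lambda\mu},$$
$$p(x)=\frac{\mu\,[1-C_{4\tau}(1-x/L)]}{16x},\qquad \psi(x)=\frac{1-p(x)}x.$$
Both $p$ and $\psi$ are polynomials, and $p(0)=1$.

**Algorithm 1.** Start with $w=z=0$ and repeat:

1. Set $v=(w+\theta z)/(1+\theta)$ and compute $g_0=\nabla f(v)$.
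2. Compute $\delta=-\psi(\nabla^2f(v)+\mu I)g_0$ by Horner's rule and Lemma 1.
3. Set $\nu=\mu$ and compute $g=\nabla f(v+\delta)$.
4. If $\|g+\mu\delta\|>\mu\|\delta\|/2$, reset $\nu=2L$, $\delta=-g_0/(2L)$ and $g=\nabla f(v+\delta)$.
5. Set $u=v+\delta$ and $a=\theta\mu/\nu$. Replace $z$ by $(1-a)z+a(u-g/\lambda)$. Replace $w$ by $u$ if $f(u)<f(w)$.

Step 2 takes at most four rounds, so an iteration takes at most seven.

### 3.2 Convergence theory

Let $\mathcal Q(m,\kappa)$ consist of the problems (1) with $F_k(w)=\frac12\|X_kw-y_k\|^2$, $\lambda=1$ and $\nabla^2f\preceq\kappa I$. To permit finite precision, we also require $f(0)\le m$ and $f(0)-f^\star\ge1/m$.

**Theorem 2.** *Fix a placement of strength $t$, a number of rounds $T$, and $\kappa>1$. Suppose $m\log m=o(B)$ and $B=o(m^{1+1/(tT)})$. Then*
$$\lim_{m\to\infty}\ \inf_{\text{protocols}}\ \sup_{f\in\mathcal Q(m,\kappa)}\mathbb E\operatorname{err}(\hat w)=C_{tT}\!\left(\frac{\kappa+1}{\kappa-1}\right)^{-2}. \tag{4}$$
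*The right side is also an asymptotic lower bound for linear classifiers with the logistic or squared hinge loss and condition number at most $\kappa$.*

The placement enters only through its strength. A placement with many copies gives no worst-case gain if even one pair of blocks never meets.

**Theorem 3.** *Under A1 and A2, Algorithm 1 reaches relative error $\epsilon\in(0,1)$ in*
$$O\!\left(\Big(1+\frac{\sqrt\kappa}{t}\Big)\log\frac2\epsilon+\frac{t^{10}M^2(f(0)-f^\star)}{L^3}\right)$$
*rounds, with $O(m)$ real numbers per message.*

Theorem 3 covers logistic regression. For a fixed data set with nonzero features, the second term stays bounded as $\lambda$ and $\epsilon$ tend to zero. Theorem 2 shows that the coefficient $\sqrt\kappa/t$ is optimal up to a constant.

### 3.3 The role of quadratic approximations

If $t$ is a large enough multiple of $\sqrt\kappa\log\kappa$, least squares is solved to relative error $1/\kappa$ in one round. Such placements exist with half of the blocks on each node. General convex objectives behave very differently.

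**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $\kappa\ge2$, a placement with $|S_p|\le K/2$ for all $p$, and $1\le T\le c\sqrt\kappa/\log\kappa$. There are distributions over problems satisfying A1, with condition number at most $\kappa$, on which every $T$-round protocol with $B=2^{o(m)}$ has*
$$\Pr[\operatorname{err}(\hat w)\le1/\kappa]\to0\qquad(m\to\infty).$$

The losses in this construction are squared distances to polyhedra. They are not losses of a binary linear classifier.

### 3.4 Connections with multiparty communication

The exact lower bounds come from a statement about rotating a vector. Let $O_j$ be independent uniform elements of $SO(d_j)$, for $j=1,\dots,h$, with $d_j\ge d\ge4$. Fix matrices $A_j$ of matching sizes with operator norm at most one, and a vector $e$ with $\|e\|\le1$. Put
$$v=O_hA_h\cdots O_1A_1e.$$
Players $1,\dots,h$ speak once, in that order, using $B\ge1$ bits each. Player $j$ sees the earlier messages and every matrix except $O_j$.

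**Lemma 5.** *If $u$ is a function of the messages and $\|u\|\le1$, then*
$$\mathbb E|u\cdot v|=O\Big(h\sqrt{B^{1-1/h}/d}\Big).$$

The proof follows the round elimination idea of Viola and Wigderson (2009) for pointer jumping. Encoding their pointers by coordinates gives bounds below the dimension, which do not exclude even one gradient per message. Lemma 5 applies to messages longer than the dimension.

### 3.5 Storage-communication tradeoff

Suppose each node may store a fraction $\rho<1$ of the blocks, and the number of blocks is ours to choose. Appendix A shows that the largest achievable strength satisfies
$$\left\lfloor\frac{\log P}{\log(2e/\rho)}\right\rfloor\le t\le\frac{\log P}{\log(1/\rho)}. \tag{5}$$
For fixed $\rho$, the best worst-case speed-up on least squares therefore grows like $\log P$. As a small example, place seven blocks on seven nodes as the lines of the Fano plane. This uses three copies of each block and halves the number of rounds.

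## 4 Random data

On typical data, sets of more than $t$ blocks that share a node also help. We now measure this exactly.

Let $X$ be an $n\times m$ matrix of independent $N(0,1/n)$ entries, with $m/n\to r\in(0,\infty)$. Let $y$ have independent uniform entries $\pm n^{-1/2}$, independent of $X$. Take $f(w)=\frac12\|Xw-y\|^2+\frac\lambda2\|w\|^2$ with $\lambda>0$ fixed. Block $k$ contains a limiting fraction $\pi_k>0$ of the rows. Let $s$ be the smaller root of
$$rs^2-(1+r+\lambda)s+1=0, \tag{6}$$
and put $q=rs^2$. The roots are positive and distinct, with product $1/r$, so $q<1$.

Call a sequence of blocks *$T$-local* if it can be cut into at most $T$ consecutive pieces, each held by a single node. Draw an infinite sequence of blocks independently from $\pi$. Let $\Lambda_T$ be the length of its longest $T$-local prefix.

**Theorem 6.** *Fix the placement and $T$. Suppose $m\log m=o(B)$ and $B=m^{1+o(1)}$. Then*
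$$\lim_{m\to\infty}\ \inf_{\text{protocols}}\frac{\mathbb E\|\hat w-w^\star\|^2}{\mathbb E\|w^\star\|^2}=\mathbb E\,q^{\Lambda_T}.$$

For example, take $K$ equal blocks and one node for each set of $t$ blocks. A piece ends just before its $(t+1)$-st distinct block appears. Its length is a sum of independent geometric variables with success probabilities $1-j/K$, for $j=1,\dots,t$. The optimal error is therefore
$$\left(\prod_{j=1}^t\frac{(K-j)q}{K-jq}\right)^{T}.$$
For a partition into $P$ equal parts and $q$ near one, a round is thus worth $P/(P-1)$ factors of $q$, even with unlimited local computation.

Earlier exact calculations concern particular methods, such as conjugate gradients (Deift and Trogdon, 2021) and one-shot averaging (Dobriban and Sheng, 2020). Theorem 6 optimizes over all protocols within the message limit.

## 5 Discussion

The lower bounds are high-dimensional. The proof of Theorem 2 needs $m$ at least exponential in $tT$, and it does not cover all messages of length $o(m^2)$. Whether either restriction can be removed is open.

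For the squared hinge loss we prove the lower bound in (4), but no matching upper bound, since A2 fails. Theorem 4 does not settle this case either. Theorem 6 concerns optimization with independent labels; it is not a formula for prediction error under a planted model.

We report no experiments. The weights in (3) can be large, so an implementation with large $t$ would need extra precision.

## 6 Conclusion

For high-dimensional least squares with vector-sized messages, the worst-case value of replication is one integer, the strength of the placement. Signed mixing of local runs realizes that value exactly. Quadratic approximations carry the saving to objectives with a Lipschitz Hessian, up to an additive term, while a Lipschitz gradient alone is not enough.

## Appendix A: Complexity analysis

Draw $t$ blocks independently and uniformly. A given node holds them all with probability at most $\rho^t$, while some node always does. Hence $P\rho^t\ge1$.

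Conversely, take $K=\lceil t/\rho\rceil\le2t/\rho$, and give each set of $t$ blocks its own node. This needs $\binom Kt\le(2e/\rho)^t$ nodes, which proves (5).

If $\rho\le1/3$, then $\sum_{j\le t}\binom Kj\le2\binom Kt$. For this placement, (3) therefore requires at most two local runs per node on average.

## Appendix B: Proofs

Every lower bound uses a distribution over inputs. We may therefore fix the protocol's random choices.

### Proof of the result in Section 2

**Proof of Lemma 1.** Multiply each $A_{j,k}$ by a variable $s_k$. Then $z_t$ is a polynomial of degree at most $t$ in these variables. On $\{0,1\}^K$ it agrees with a multilinear polynomial of degree at most $t$. By Möbius inversion, the coefficient of $\prod_{k\in U}s_k$ is $\sum_{J\subseteq U}(-1)^{|U|-|J|}z^J$. Sum over $|U|\le t$ and use $\sum_{i\le b}(-1)^i\binom ai=(-1)^b\binom{a-1}b$. ∎

### Proofs of the results in Section 3

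**Proof of Lemma 5.** We use concentration on rotation groups (Meckes, 2019, Chapter 5). Suppose $G$ is a function of independent uniform rotations of dimension at least $d\ge4$, and is 1-Lipschitz for the Euclidean combination of their Frobenius norms. Then
$$\log\mathbb E e^{x(G-\mathbb EG)}\le c_0x^2/d\quad\text{for all real }x, \tag{7}$$
where $c_0$ is absolute.

We prove a stronger statement. Replace $e$ by a fixed matrix $V$ with $N$ columns and operator norm at most one. Allow $NB$ bits per message and an output $U$ with $\|U\|_F^2\le N$. Put $Z=\langle U,O_hA_h\cdots O_1A_1V\rangle$. We claim that, for $x>0$ and every integer $R\ge1$,
$$\frac1N\log\mathbb Ee^{xZ}\le\frac{hc_0x^2}{d}+(h-1)\left(\frac BR+x\sqrt{\frac{NR^{h-1}}d}\right). \tag{8}$$

For $h=1$, $U$ is independent of $O_1$. Then $Z$ has mean zero and is $\sqrt N$-Lipschitz, so (7) applies.

Let $h>1$. Run the protocol on $R$ independent copies $O_1^{(i)}$ of the first matrix, keeping the other matrices common. Jensen's inequality gives
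$$(\mathbb Ee^{xZ})^R\le\mathbb E\exp\Big(x\sum_{i=1}^R Z_i\Big).$$
Let $U'$ collect the outputs, and let $V'=[O_1^{(1)}A_1V,\dots,O_1^{(R)}A_1V]$. Let $V''$ be the Frobenius projection of $V'$ onto the operator-norm unit ball, and put $D=\|V'-V''\|_F$. Then
$$\sum_iZ_i\le\langle U',O_hA_h\cdots O_2A_2V''\rangle+\sqrt{RN}\,D.$$

The first message is the same in all runs. Bound the exponential by its sum over the $2^{NB}$ possible values of that message. With this value and the $O_1^{(i)}$ fixed, the remaining runs form one protocol with $h-1$ matrices and $RN$ columns. By induction,
$$R\log\mathbb Ee^{xZ}\le NB+RN\left[\frac{(h-1)c_0x^2}d+(h-2)\Big(\frac BR+x\sqrt{\frac{NR^{h-1}}d}\Big)\right]+\log\mathbb Ee^{x\sqrt{RN}D}. \tag{9}$$

The diagonal blocks of $V'^\top V'$ are at most $I$. Let $E$ consist of the off-diagonal blocks, and let $\sigma_i$ be the singular values of $V'$. Then
$$D^2=\sum_i(\sigma_i-1)_+^2\le\sum_i(\sigma_i^2-1)_+^2\le\|E\|_F^2,$$
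because the second sum is the squared distance from $V'^\top V'$ to $\{W:W\preceq I\}$. Each entry in an off-diagonal block is an inner product of independent, uniformly oriented vectors of length at most one. Hence $\mathbb ED\le RN/\sqrt d$.

Also, $D$ is 1-Lipschitz in the copies. By (7), the last term of (9) is at most $RN(x\sqrt{RN/d}+c_0x^2/d)$. This proves (8).

Finally take $N=1$, $R=\lfloor B^{1/h}\rfloor$, $b=B^{1-1/h}$ and $x=\sqrt{bd}$. The right side of (8) is at most $(c_0+3)hb$. Applying this to $u$ and $-u$ gives $x\,\mathbb E|Z|\le\log2+(c_0+3)hb$. ∎

**Lemma 7.** *In the setting of Lemma 5, suppose the data are determined by the $O_j$, and $O_j$ affects only block $k_j$. Suppose $(k_1,\dots,k_h)$ is not $T$-local. Then any output $u$ of a $T$-round protocol, with $\|u\|\le1$, satisfies*
$$\mathbb E|u\cdot v|=O\Big(h\sqrt{(PTB)^{1-1/h}/d}\Big).$$

**Proof.** Put $j_0=1$. Let $j_i$ be the first index such that no node holds all of $k_{j_{i-1}},\dots,k_{j_i}$. These indices exist for $i\le T$, since otherwise the sequence would be $T$-local.

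Each node misses a block $k_j$ with $j_{i-1}\le j\le j_i$. Assign its message in round $i$ to player $j$. That player sees all of the node's data. Messages of earlier rounds are assigned to players numbered at most $j_{i-1}\le j$. The players can therefore simulate the protocol in order, using at most $PTB$ bits each. Apply Lemma 5. ∎

**Proof of Theorem 2.** Put $N=tT$.

*Upper bound.* After $N$ Chebyshev steps from zero, the error is $-P_N(\nabla^2f)w^\star$, where
$$P_N(x)=C_N\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/C_N\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Since $|C_N|\le1$ on $[-1,1]$, the relative error is at most the right side of (4). Lemma 1 performs these steps in $T$ rounds. On $\mathcal Q(m,\kappa)$, all local iterates are polynomially bounded in $m$, and each round is Lipschitz in its starting state with a constant independent of $m$. Rounding to $O(\log m)$ bits per coordinate changes the relative error by $o(1)$.

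*A scalar chain.* We start from the extremal spectrum of Nemirovski (1992). Fix $1<a<b<\kappa$, and put $\Gamma=C_N((b+a)/(b-a))$. Let $x_0,\dots,x_N$ be the extremal points of the Chebyshev polynomial on $[a,b]$, with Lagrange basis $l_i$. The numbers $l_i(0)$ alternate in sign, so $\sum_i|l_i(0)|=\Gamma$. Put $\nu_i=|l_i(0)|/\Gamma$. Every polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies
$$\sum_i\nu_ip(x_i)^2\ge\Big(\sum_i\nu_i|p(x_i)|\Big)^2\ge\Gamma^{-2}. \tag{10}$$

Consider ridge regression with matrix $D=\operatorname{diag}(\sqrt{x_i-1})$. Choose the labels $y$ so that the solution has coordinates $\sqrt{\nu_i/x_i}$. The initial gap is $1/2$. By (10), every point of the $N$-dimensional Krylov space generated by $D^2$ and $Dy$ has relative error at least $\Gamma^{-2}$.

The entries of $D$ are distinct and positive, and $y$ has no zero entry. Golub–Kahan bidiagonalization therefore brings the objective, by orthogonal changes of coordinates, to the form
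$$\phi(\omega)=\tfrac12\|\omega\|^2+\tfrac12(\alpha_1\omega_1-\beta_1)^2+\tfrac12\sum_{j=2}^{N+1}(\alpha_j\omega_j+\beta_j\omega_{j-1})^2.$$
In these coordinates the Krylov space is $\{\omega_{N+1}=0\}$.

*Hiding the chain.* Let $d=\lfloor m/(N+1)\rfloor$. Use variables $w_1,\dots,w_{N+1}\in\mathbb R^d$; spare coordinates enter only the regularizer. For a fixed unit vector $e$ and independent uniform rotations $O_j$, set
$$f(w)=\tfrac12\|w\|^2+\tfrac12\|\alpha_1w_1-\beta_1O_1e\|^2+\tfrac12\sum_{j=2}^{N+1}\|\alpha_jw_j+\beta_jO_jw_{j-1}\|^2.$$
On these variables the Hessian is orthogonally equivalent to $\nabla^2\phi\otimes I$.

Put $v_j=O_j\cdots O_1e$ and $\omega_j=w_j\cdot v_j$. Projecting onto the $v_j$ shows that $f(w)\ge\phi(\omega)$, with equality at $w=(\omega_jv_j)_j$. So $f$ and $\phi$ have the same initial and optimal values, and $f\in\mathcal Q(m,\kappa)$ for large $m$.

Choose $t+1$ blocks that share no node, and assign the $N+1$ loss terms to them cyclically. A consecutive piece held by one node has length at most $t$. The resulting sequence, of length $tT+1$, is therefore not $T$-local.

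Any output with relative error at most one has norm at most two. By Lemma 7, with probability tending to one, either $\operatorname{err}(\hat w)>1$ or $\hat w_{N+1}\cdot v_{N+1}=o(1)$. Hence
$$\mathbb E\min\{1,\operatorname{err}(\hat w)\}\ge\Gamma^{-2}-o(1) \tag{11}$$
uniformly over protocols. Let $a\downarrow1$ and $b\uparrow\kappa$.

*Classification losses.* Let $l$ be the logistic or squared hinge loss as a function of the margin. Both are smooth near zero, have $l'(0)<0$, and attain their largest curvature at zero. Choose $c,c'>0$ with $2c^2l''(0)=2cc'|l'(0)|=1$. Replace each regression example $(x,y)$ by
$$((1+c'\eta y)cx,+1)\quad\text{and}\quad((1-c'\eta y)cx,-1).$$
At the point $\eta w$ their total loss is
$$2l(0)+\eta^2\big[\tfrac12(x\cdot w)^2-y\,x\cdot w\big]+o(\eta^2).$$
For fixed $m$, this expansion is uniform over the rotations and over bounded $w$. By strong convexity, $\min\{1,\operatorname{err}\}$ for the rescaled problem converges uniformly to that of the quadratic as $\eta\to0$. The condition number is at most $b+o(1)<\kappa$. Thus (11) transfers. ∎

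**Proof of Theorem 3.** The spectrum of $A=\nabla^2f(v)+\mu I$ lies in $[\mu,2L]$. On this interval $0\le xp(x)\le\mu/8$, and so $p(x)\le1/8$. The vector from step 2 therefore satisfies
$$\|A\delta+g_0\|\le\mu\|\delta\|/4,\qquad\mu\|\delta\|\le\|g_0\|.$$
By A2, $\|g+\mu\delta\|\le\mu\|\delta\|/4+M\|\delta\|^2/2$. A reset thus requires $\|\delta\|>\mu/(2M)$. Then $\|g_0\|>\mu^2/(2M)$, and the new step obeys
$$\|\delta\|>\mu^2/(4ML). \tag{12}$$
After a reset, $\|g+2L\delta\|=\|g-g_0\|\le L\|\delta\|$. In both cases $\|g+\nu\delta\|\le\nu\|\delta\|/2$, which gives
$$g\cdot\delta\le-\frac{\|g\|^2}{2\nu}-\frac38\nu\|\delta\|^2. \tag{13}$$

Write $G=f-f^\star$, $\gamma=\mu/\nu$ and $\Phi=G(w)+\frac\lambda2\|z-w^\star\|^2$. A superscript $+$ denotes the updated value. We have
$$\|z^+-w^\star\|^2=(1-a)\|z-w^\star\|^2+a\|u-g/\lambda-w^\star\|^2-a(1-a)\|u-g/\lambda-z\|^2.$$
Strong convexity gives $\frac\lambda2\|u-g/\lambda-w^\star\|^2\le\|g\|^2/(2\lambda)-G(u)$. Expanding the last square above, we obtain
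$$\tfrac\lambda2\|z^+-w^\star\|^2\le(1-a)\tfrac\lambda2\|z-w^\star\|^2-aG(u)+\frac{a^2\|g\|^2}{2\lambda}+a(1-a)\,g\cdot(u-z).$$

Now use $\theta(u-z)=(1+\theta)\delta+w-u$, the bound $g\cdot(w-u)\le G(w)-G(u)$, and
$$G(w^+)\le(1-a)(1-\gamma)G(w)+(a+\gamma(1-a))G(u).$$
Since $a=\gamma\theta$ and $a^2/(2\lambda)=\gamma/(8\nu)$, these yield
$$\Phi^+\le(1-a)\Phi+\frac{\gamma\|g\|^2}{8\nu}+\gamma(1-a)(1+\theta)\,g\cdot\delta.$$
Here $(1-a)(1+\theta)\ge1-\theta^2\ge3/4$. By (13),
$$\Phi^+\le(1-a)\Phi-\mu\|\delta\|^2/4.$$

Initially $\Phi\le2G(0)$. By (12), there are at most $128\tau^{10}M^2G(0)/L^3$ resets. Every other iteration multiplies $\Phi$ by at most $1-\theta$, and $1/\theta=2\sqrt\kappa/\tau=O(1+\sqrt\kappa/t)$. ∎

For Theorem 4 we need an iterated version of the addressing problem of Babai et al. (2003). Let $\mathbb F$ be a field of size $Q$. Take independent uniform tables $z_{i,p}:\mathbb F\to\mathbb F$ for $1\le i\le T+1$ and $1\le p\le P$. Define
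$$\sigma_0=0,\qquad\sigma_i=\sum_pz_{i,p}(\sigma_{i-1}).$$
Node $p$ sees all tables except $z_{1,p},\dots,z_{T+1,p}$.

**Lemma 8.** *For fixed $P,T$ and $B=Q^{o(1)}$, a $T$-round protocol outputs $\sigma_{T+1}$ with probability $o(1)$ as $Q\to\infty$.*

**Proof.** Fix $\eta>0$. Set $\delta_0=1$, $R_i=\lceil3PB/\delta_{i-1}\rceil$ and $\delta_i=R_i^{-P}$, so that each $\delta_i=Q^{-o(1)}$. Consider $N\le\delta_1\cdots\delta_T\sqrt Q$ distinct public starting points, messages of $NB$ bits, and one guess for each endpoint. Say that the protocol succeeds if at least $(T+1)\eta N$ guesses are correct. We claim that, for large $Q$, success has probability at most $e^{-\delta_TN}$.

For $T=0$ the endpoints are independent and uniform. The probability is at most $2^NQ^{-\eta N}\le e^{-N}$.

Suppose the claim holds for $T-1$ and fails for $T$. Write $R=R_T$. Take $R$ independent copies of each $z_{1,p}$, keep the later tables common, and run all $R^P$ combinations. By $P$ applications of Jensen's inequality, all runs succeed with probability greater than $e^{-N}$.

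Each starting point now has $R^P$ successors. Call it bad if two of these coincide, or if one equals a successor of an earlier starting point. Given the table entries at earlier starting points, this has probability at most $NR^{2P}/Q=o(1)$. So at least $\eta N$ points are bad with probability at most $2^No(1)^{\eta N}\le e^{-N}/2$. Consequently, with probability greater than $e^{-N}/2$, all runs succeed and fewer than $\eta N$ points are bad.

The first message of node $p$ does not depend on the copy of $z_{1,p}$. All first-round messages together are therefore described by $PNBR^{P-1}$ bits. Fix these bits and the copied tables. Replace the successors of bad points by distinct unused field elements. The remaining runs form a $(T-1)$-round protocol for $NR^P$ starting points. On the event above it makes at least $T\eta NR^P$ correct guesses. A union bound and induction give
$$e^{-N}/2<2^{PNBR^{P-1}}e^{-\delta_{T-1}NR^P}\le e^{-2N},$$
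a contradiction. This proves the claim.

Finally, suppose a protocol for one starting point is correct with probability at least $(T+2)\eta$. By shifting the arguments of the first tables, run it from $N=\lfloor Q^{1/4}\rfloor$ different points. The expected fraction of correct guesses is at least $(T+2)\eta$, so it succeeds with probability at least $\eta$. This contradicts the claim for large $Q$. ∎

**Proof of Theorem 4.** Put $\eta=1/\kappa$, $\ell=\lceil\log_2\kappa\rceil$ and $h=1+(T+1)(\ell+1)$. For a small enough $c$, we have $1+32h^2\le\kappa$.

*Distributing the tables.* Call a sequence of $\ell$ blocks a *lane*. There are $W=K^\ell$ lanes, and any node holds at most $\eta W$ of them entirely. Identify the lanes with distinct nonzero elements of $\mathbb F$. As in Shamir (1979), choose polynomials $c_p$ of degree at most $\eta W$, with $c_p(0)=1$, that vanish on the lanes held by node $p$.

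Each lane carries a symbol in $\mathbb F^2$. At the start of stage $i$, for $i=1,\dots,T+1$, all lanes carry $(\sigma_{i-1},0)$. Step $j\le\ell$ of lane $a=(k_1,\dots,k_\ell)$ is the map
$$(\sigma,x)\mapsto\Big(\sigma,\ x+\sum_pc_p(a)z_{i,p}(\sigma)\Big),$$
where the sum is over the nodes $p$ for which $j$ is the first position with $k_j\notin S_p$. Assign this map to block $k_j$. No block of node $p$ then depends on any $z_{i,p}$.

After $\ell$ steps, lane $a$ carries $(\sigma_{i-1},g(a))$, where $g=\sum_pz_{i,p}(\sigma_{i-1})c_p$. Note that $g(0)=\sigma_i$. The stage ends with a public step. For every $\sigma$ and every polynomial $g$ of degree at most $\eta W$, this step maps the array $(\sigma,g(a))_a$ to the array $(g(0),0)_a$. The whole process passes through $h$ arrays.

*The objective.* Choose unit vectors $u(x)$, for $x\in\mathbb F^2$, with pairwise inner products in $[-\eta,\eta]$. Random sign vectors achieve this in dimension $O(\eta^{-2}\log Q)$. Encode an array $\mathbf x$ by the unit vector $e(\mathbf x)=W^{-1/2}(u(x_a))_a$. Let $e_1,\dots,e_h$ encode the true arrays. Use variables $w_1,\dots,w_h$ of the same shape.

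For each step define a polyhedron $\mathcal C_j$ of pairs $(w_j,w_{j+1})$. If the step has lane maps $\varphi_a$, require
$$w_{j+1,a}\cdot u(\varphi_a(x))\ge w_{j,a}\cdot u(x)-3\eta/\sqrt W\quad\text{for all }a,x.$$
If it is a public step $\varphi$, require
$$w_{j+1}\cdot e(\varphi(\mathbf x))\ge w_j\cdot e(\mathbf x)-3\eta$$
for all $\mathbf x$ in its domain. Set $\lambda=1/(16h^2)$ and
$$f(w)=\frac\lambda2\|w\|^2+\frac12(1-w_1\cdot e_1)_+^2+\frac12\sum_{j<h}\operatorname{dist}((w_j,w_{j+1}),\mathcal C_j)^2.$$
For a lane step, the squared distance is a sum over lanes. Each summand goes to the block that owns its map. The public terms go to block 1.

Each displayed loss term is convex with a 1-Lipschitz gradient, and each $w_j$ occurs in at most two of them. The condition number is thus at most $1+2/\lambda\le\kappa$. The dimension is $O(\log Q)$ with the other parameters fixed. We may therefore take $Q=2^{\Theta(m)}$, so that $B=Q^{o(1)}$.

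*Decoding an accurate output.* The point $(e_1,\dots,e_h)$ satisfies all constraints. For lane steps this follows from near-orthogonality. For public steps, distinct arrays in the domain agree in at most $\eta W$ lanes, so their encodings have inner product at most $2\eta$. Any two encodings have inner product at least $-\eta$. Hence $f^\star\le\lambda h/2=1/(32h)$. Since $f(0)=1/2$, relative error at most $1/\kappa$ implies $f(w)<1/(16h)$.

Put $\omega_j=w_j\cdot e_j$. The constraints for the true symbols show that $\mathcal C_j$ lies in the halfspace $\omega_j-\omega_{j+1}\le3\eta$. By Cauchy–Schwarz,
$$f(w)\ge\frac{(1-\omega_h-3\eta h)_+^2}{4h}.$$
As $3\eta h\le1/4$, an accurate output has $\omega_h>1/4$. The regularizer also gives $\|w_h\|^2<2h$.

Suppose $J\ge1$ arrays of the form $(\sigma,0)_a$ have encodings whose inner product with $w_h$ exceeds $1/4$. Summing these encodings gives $J^2/16<2h(J+\eta J^2)$. Since $2h\eta\le1/32$, we get $J<64h$. Choosing one of these arrays at random recovers $\sigma_{T+1}$ with probability at least $1/(64h)$. Lemma 8 completes the proof. ∎

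### Proof of the result in Section 4

**Proof of Theorem 6.** We expand $w^\star$ in self-avoiding paths. The recurrences used are analogues of those for non-backtracking walks in Feldheim and Sodin (2010). Write $a\approx b$ when $\mathbb E\|a-b\|^2\to0$.

*Path vectors.* For a sequence of blocks $u=(k_1,\dots,k_\ell)$, define $a_u\in\mathbb R^m$ by
$$a_u(j)=\sum y_{i_1}X_{i_1j_1}X_{i_2j_1}X_{i_2j_2}\cdots X_{i_\ell j_\ell}.$$
The sum is over distinct rows $i_1,\dots,i_\ell$, lying in blocks $k_1,\dots,k_\ell$ respectively, and distinct columns $j_1,\dots,j_\ell$ with $j_\ell=j$. For a row $i$ in block $k$, define $b_{u,k}(i)$ by extending such paths to the new row $i$. Put $a_\emptyset=0$ and $b_{\emptyset,k}=y_k$.

Different paths with the same endpoint give orthogonal monomials. So the $a_u$ are orthogonal in $L^2$, and
$$\mathbb E\|a_u\|^2\to r^\ell\pi_{k_1}\cdots\pi_{k_\ell}. \tag{14}$$
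By hypercontractivity, the norms of all these vectors have bounded moments of every fixed order. The same is true of $\|X\|$. We claim that
$$X_k^\top b_{u,k}\approx a_{uk}+\pi_ka_u,\qquad X_ka_{uk'}\approx b_{uk',k}+r\,\mathbf 1_{k=k'}\,b_{u,k}. \tag{15}$$

Multiplication extends a path by one edge. Extensions to a new index give the first terms. Extensions that retrace the last edge give the second terms, up to $o(1)$, once $X_{ij}^2$ is replaced by $1/n$.

The remaining terms either contain a factor $X_{ij}^2-1/n$ or close a cycle. If the extended walk has $E$ edges, such a term has second moment $O(n^{-E-1})$ and involves at most $E$ distinct indices. Within an output coordinate it is orthogonal to all but $O(1)$ other terms. Their total expected squared norm is $O(1/n)$, which proves (15).

*The solution.* Put $A_\ell=\sum_{|u|=\ell}a_u$, so that $A_0=0$ and $A_1=X^\top y$. Summing (15) gives
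$$X^\top XA_\ell\approx A_{\ell+1}+(1+r)A_\ell+rA_{\ell-1}.$$
Let $W_N=\sum_{\ell=1}^N(-1)^{\ell-1}s^\ell A_\ell$. By (6),
$$(X^\top X+\lambda I)W_N-X^\top y\approx(-1)^{N-1}(s^NA_{N+1}+rs^{N+1}A_N).$$
Since $\lambda>0$, it follows that
$$\limsup_{m\to\infty}\mathbb E\|w^\star-W_N\|^2=O(q^N),\qquad\mathbb E\|w^\star\|^2\to\frac q{1-q}. \tag{16}$$

*Local sequences can be computed.* Suppose a node holds block $k$ and knows $a_{u'}$ for every prefix $u'$ of $u$, including $u$. The second relation in (15) gives $b_{u,k}$, by induction on the number of trailing $k$'s in $u$. The first then gives $a_{uk}$. Both are obtained up to $o(1)$.

In round $i$ the nodes can thus broadcast $a_u$ for all $i$-local $u$ of length at most $N$. This is a fixed number of vectors, and $O(\log m)$ bits per coordinate suffice.

*Other sequences cannot be predicted.* Let $u$ have length $\ell$ and not be $T$-local. Following Alon et al. (1995), give every row and column an independent uniform color in $\{1,\dots,\ell\}$. For a coloring $\chi$, let $a_u^\chi$ keep the paths whose $i$-th row and $i$-th column have color $i$, for every $i$. Then
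$$a_u=\ell^{2\ell}\,\mathbb E_\chi a_u^\chi.$$

The vector $a_u^\chi$ is a product of $2\ell-1$ disjoint Gaussian submatrices, or their transposes, applied to part of $y$. These matrices belong to the blocks $k_1,k_2,k_2,\dots,k_\ell,k_\ell$. That sequence is not $T$-local, since it contains $u$ as a subsequence. Except for an exponentially small fraction of colorings, whose contribution is negligible, all the matrix dimensions are $\Theta(m)$.

Each Gaussian factor can be generated as $O_jG_j$, with $O_j$ a uniform rotation independent of a Gaussian matrix $G_j$. Condition on the $G_j$, on $y$ and on the other entries of $X$. Apply Lemma 7 after normalizing the $G_j$, whose norms have bounded moments. Since $B=m^{1+o(1)}$, averaging gives $\mathbb E|g\cdot a_u|\to0$ uniformly over protocols and unit vectors $g$ determined by the transcript $\Pi$. Take $g$ along $\mathbb E[a_u\mid\Pi]$. With the moment bounds, this gives $\mathbb E[a_u\mid\Pi]\approx0$.

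*The optimal error.* Add the messages of the protocol above to any given protocol. This cannot increase its optimal error, and the messages still have $m^{1+o(1)}$ bits. The best estimate $\mathbb E[W_N\mid\Pi]$ then consists, up to $o(1)$, of exactly the $T$-local terms. By orthogonality and (14), the optimal squared error for $W_N$ tends to
$$\sum_{\ell=1}^Nq^\ell\Pr[\Lambda_T<\ell].$$
Let $N\to\infty$ and use (16). The sum tends to $\frac q{1-q}\,\mathbb Eq^{\Lambda_T}$, which proves the theorem. ∎
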